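\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\cCh}{c_{\mathrm{Ch}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Finite-Width Gradient-Descent Convergence
and NTK Positivity for PINNs with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lyu's theorem on gradient descent for two-layer
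physics-informed neural networks (PINNs) with linear constraints. The
hypotheses, width thresholds, step sizes, confidence level, and rate are
unchanged. The training analysis is an induction on one inequality: the
distance from initialization plus a multiple of the residual norm never
exceeds its starting value. This inequality leaves a margin in the smallest
singular value of the Jacobian, and the margin cancels the nonlinear term in
the next step. A change of norm in the same argument divides one width
threshold by at least twice the number of constraints. We also derive the
positivity criteria for the limiting neural tangent kernel (NTK) of
strong-form, weak-form, and nonlocal constraints from one elementary argument.
\end{abstract}

\section{Introduction}
A PINN with linear constraints is trained by fitting finitely many linear
observations of a network in the least-squares sense. For wide networks,
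gradient descent (GD) on this nonconvex loss is governed by the smallest
eigenvalue of the tangent kernel \citep{Jacot2018,Du2019}.
\citet[Theorem~4.2]{Lyu2026} gives explicit widths and step sizes for which,
with high probability, every neuron stays near its initial value, the kernel
keeps half of its limiting gap, and the loss decays geometrically.

After two estimates at initialization, the original proof passes through six
auxiliary results \citep[I.3--I.8]{Lyu2026}. It splits each residual update
into a kernel term and a Taylor remainder. The first is bounded spectrally, and
the second through a derived fourth width condition. A strong induction then
sums the past steps in two different norms.

We attach to the $k$th iterate a radius $\rho_k$ proportional to its residual
norm, and show that the ball of that radius lies inside the initial ball. One
step of the induction reads
\begin{equation*}
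\begin{aligned}
&\text{ball $k$ lies in ball $0$}
\Longrightarrow \text{singular-value margin proportional to $\rho_k$}\\
&\Longrightarrow \text{loss contracts at the stated rate}
\Longrightarrow \text{ball $k+1$ lies in ball $k$}.
\end{aligned}
\end{equation*}
The paper contains three results.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{The convergence theorem from one invariant.} The six auxiliary
results are replaced by one expansion of a square. There is no spectral
estimate of the iteration matrix, no smallness condition for the remainder,
and no sum over the trajectory.
\item \textbf{A smaller sufficient width.} The width term that is cubic in the
inverse gap can be replaced by a quadratic one, with the same step sizes and
rate.
\item \textbf{One positivity proof for three constraint classes.} Testing on
polynomials replaces both the feature-independence theorem of \citet{Jin2026}
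and the universal approximation theorem.
\end{itemize}
The proofs are in the appendix, and none uses a lemma of \citet{Lyu2026}. Like
the original, the convergence proof uses McDiarmid's inequality and the matrix
Chernoff bound at initialization. Appendix~\ref{app:chernoff} proves the
required case of the latter by calculus, so Lieb's concavity theorem is not
needed even indirectly.

\paragraph{Related work}
The closest argument is that of \citet{Oymak2019}. We borrow from them the
potential ``distance plus residual norm'' and the Jacobian averaged along a
step; their path-length bound also underlies the quadratic width term. They
bound the smallest singular value by a constant and control the nonlinear term
by a separate condition. In our normalization their Theorem~2.1 requires
$\eta\Lambda\le1/4$ and gives the factor $1-\eta\lambda_0/2$, whereas the
theorem below requires $\eta\Lambda\le1/2$ and gives $1-\eta\lambda_0$. Our
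addition is to use the potential a second time, as a margin in the singular
value, which removes that separate condition. Confining iterates by a radius
tied to the residual is classical in Kantorovich-type theorems; for gradient
methods see \citet{Polyak1964} and \citet{Evkhuta2008}. \citet{Liu2022} and
\citet{Chatterjee2022} use a local Polyak--\L{}ojasiewicz inequality, with
step sizes that depend on second derivatives. For positivity, generating
monomials by differentiating ridge functions is a standard device
\citep{Leshno1993,Pinkus1999}, which \citet[Corollary~D.7]{Lyu2026} uses for
moment certificates. We observe that it also settles the pointwise class.

\section{Setting}
The setting is that of \citet{Lyu2026}. We write $\|\cdot\|$ for the Euclidean
norm of a vector and the operator norm of a matrix.

\begin{definition}[Network and rows]
Neuron $m\in\{1,\ldots,d_1\}$ has parameters $\theta_m=(\xi_m,a_m)$, where
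$\xi_m=(w_m,b_m)\in\R^{d_0+1}$ and $a_m\in\R^{d_2}$. Given an activation
$\sigma$ and a bias scale $\gamma\ge0$, put
\[
 \varphi_{\xi,q}(x)=e_q\,\sigma(w^\top x+\gamma b),\qquad
 u(\cdot;\theta)=\frac1{\sqrt{d_1}}\sum_{m=1}^{d_1}\sum_{q=1}^{d_2}
 a_{m,q}\,\varphi_{\xi_m,q}.
\]
The \emph{rows} are linear functionals $\ell_1,\ldots,\ell_N$, loss weights
included, on a space containing all $\varphi_{\xi,q}$. The predictions
$v_P(\theta)=(\ell_i(u(\cdot;\theta)))_{i=1}^N$ therefore satisfy
\[
 v_P(\theta)=\frac1{\sqrt{d_1}}\sum_{m=1}^{d_1}h(\theta_m),\qquad
 h(\xi,a)=\Phi(\xi)a,\qquad \Phi_{iq}(\xi)=\ell_i(\varphi_{\xi,q}).
\]
\end{definition}

\begin{definition}[Loss, kernel, and iteration]
For a target $v_T\in\R^N$, let $r=v_T-v_P$ and $\Loss=\|r\|^2$. Let $\Psi$ and
$J$ be the Jacobians of $h$ and $v_P$, and let $K=JJ^\top$. A subscript $(k)$
denotes evaluation at the $k$th GD iterate, defined by
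\[
 \theta_{(k+1)}=\theta_{(k)}-\eta\nabla\Loss(\theta_{(k)})
 =\theta_{(k)}+2\eta J_{(k)}^\top r_{(k)}.
\]
\end{definition}

\begin{assumption}[Initialization]\label{ass:init}
The neurons $\theta_{m,(0)}$ are independent samples from a compactly
supported law $\mu$ that does not depend on $d_1$. Its $\xi$-marginal is
$\mu_h$. Rows and target are deterministic; if they are random and independent
of the neurons, we condition on them.
\end{assumption}

The limiting kernel and its output block are $K^\infty=\E_\mu[\Psi\Psi^\top]$
and $K^\infty_{\mathrm{out}}=\E_{\mu_h}[\Phi\Phi^\top]$. The columns of $\Phi$
are among those of $\Psi$, so $K^\infty\succeq K^\infty_{\mathrm{out}}$. The
next assumption is used for positivity and is not a hypothesis of
Theorem~\ref{thm:main}.

\begin{assumption}[Constraint classes]\label{ass:class}
The support of $\mu_h$ has nonempty interior, and one of the following holds.
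\begin{enumerate}[leftmargin=3em,nosep]
\item[($\mathsf P$)] Each row is a finite linear combination of evaluations
$f\mapsto\partial^\beta f_q(x)$.
\item[($\mathsf W$)] The rows are bounded on a Banach space $\mathcal X$, the
maps $\xi\mapsto\varphi_{\xi,q}$ are real analytic into $\mathcal X$, and the
$\varphi_{\xi,q}$ have dense span in $\mathcal X$.
\item[($\mathsf N$)] Each row has the form
$\ell_i(f)=\sum_q\int_Df_q\,d\nu_{iq}$, with finite signed regular Borel
measures $\nu_{iq}$ on a compact set $D\subset\R^{d_0}$.
\end{enumerate}
In cases ($\mathsf P$) and ($\mathsf N$), moreover, $\gamma>0$ and $\sigma$ is
real analytic and not a polynomial.
\end{assumption}

\section{Positive definiteness from independent rows}
For $c\in\R^N$ put $\ell_c=\sum_ic_i\ell_i$. Call $c$ a \emph{relation} if, in
the respective classes, the collected coefficient of every evaluation in
$\ell_c$ is zero, or $\ell_c=0$ in $\mathcal X^*$, or $\sum_ic_i\nu_{iq}=0$
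for every $q$. Let $\mathcal N$ be the space of relations. In class
($\mathsf P$), $\mathcal N=\{0\}$ says that the coefficient vectors of the
rows are independent; when each row sits at one site, this is checked site by
site.

\begin{proposition}[Nullspace of the limiting NTK]\label{prop:null}
Under Assumptions~\ref{ass:init} and~\ref{ass:class}, $h$ is real analytic and
\[
 \ker K^\infty=\ker K^\infty_{\mathrm{out}}=\mathcal N .
\]
In particular, $\rank K^\infty=N-\dim\mathcal N$, and $K^\infty\succ0$ exactly
when $\mathcal N=\{0\}$.
\end{proposition}

These are the nullspace and rank formulas of
\citet[Propositions~3.1--3.3]{Lyu2026}. The proof is in
Appendix~\ref{app:null}.

\section{Gradient descent at finite width}
\begin{definition}[Row regularity]
For $R>0$, condition $(\mathsf G_R)$ asks for finite constants
$A_{0,i},B_i,L_i$, independent of the width, with
\[
 |h_i(z_0)|\le A_{0,i},\qquad \|\nabla h_i(z)\|\le B_i,\qquad
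 \|\nabla h_i(z)-\nabla h_i(z')\|\le L_i\|z-z'\|
\]
whenever $z_0\in\supp\mu$ and $\|z-z_0\|,\|z'-z_0\|\le R$.
\end{definition}

Let $A_{0,*},B_*,L_*$ be the Euclidean norms of $(A_{0,i})_i,(B_i)_i,(L_i)_i$,
and set
\begin{gather*}
 \Lambda=B_*^2,\qquad R_K=\esssup_{z\sim\mu}\|\Psi(z)\|^2,\qquad
 \cCh=\tfrac14+\tfrac34\log\tfrac34,\\
 H_0=(\E_\mu\|h\|^2)^{1/2},\qquad
 \bar r_\delta=\|v_T\|+H_0+A_{0,*}\sqrt{2\log(2/\delta)}.
\end{gather*}

\begin{theorem}[Finite-width GD; Theorem~4.2 of \citealp{Lyu2026}]
\label{thm:main}
Suppose that Assumption~\ref{ass:init} and $(\mathsf G_R)$ hold, that
$\E[a\mid\xi]=0$, and that $0<\lambda_0\le\lambda_{\min}(K^\infty)$. Let
$0<\delta<1$, $0<\eta\Lambda\le\frac12$, and
\begin{equation}\label{eq:width}
 d_1\ge\max\left\{\frac{R_K}{\cCh\lambda_0}\log\frac{2N}\delta,\
 (320+128\sqrt6)\frac{L_*^2\Lambda\bar r_\delta^2}{\lambda_0^3},\
 \frac{16B_*^2\bar r_\delta^2}{R^2\lambda_0^2}\right\}.
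\end{equation}
On an event of probability at least $1-\delta$, every $k\ge0$ satisfies
\begin{equation}\label{eq:conclusion}
 \max_m\|\theta_{m,(k)}-\theta_{m,(0)}\|\le R,\qquad
 K_{(k)}\succeq\frac{\lambda_0}2I_N,\qquad
 \Loss_{(k)}\le(1-\eta\lambda_0)^k\Loss_{(0)}.
\end{equation}
\end{theorem}

\begin{corollary}[Convergence in the three classes]
Under Assumptions~\ref{ass:init} and~\ref{ass:class}, suppose that
$\E[a\mid\xi]=0$ and $\mathcal N=\{0\}$. Then Theorem~\ref{thm:main} applies
for every $R>0$ with $\lambda_0=\lambda_{\min}(K^\infty)>0$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:null}, $K^\infty\succ0$ and $h$ is analytic. Hence
$h$ and its first two derivatives are bounded on the compact set of points
within distance $R$ of $\supp\mu$. The mean-value inequality on each ball
gives $(\mathsf G_R)$.
\end{proof}

\begin{proposition}[A smaller width]\label{prop:width}
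Theorem~\ref{thm:main} remains true when the second term
in~\eqref{eq:width} is replaced by
$(160+64\sqrt6)L_*^2\bar r_\delta^2/\lambda_0^2$.
\end{proposition}

This divides the second term by $2\Lambda/\lambda_0$, which is at least $2N$
because $N\lambda_0\le\tr K^\infty\le\Lambda$.

\paragraph{Proof roadmap}
The first width term controls the initial kernel. Now measure distance by the
largest displacement of a neuron, and put
$\rho_k=4B_*\|r_{(k)}\|/(\lambda_0\sqrt{d_1})$. The other two terms say that
$\rho_0\le R$ and that the smallest singular value of $J_{(0)}$ exceeds
$\sqrt{\lambda_0/2}$ by at least $L_*\rho_0$. If $\theta_{(k)}$ is within
$\rho_0-\rho_k$ of $\theta_{(0)}$, a margin $L_*\rho_k$ remains. The next step
has length at most $\rho_k$, so the Jacobian changes along it by at most this
margin. Appendix~\ref{app:gd} carries this out.

\section{Scope and conclusion}
Theorem~\ref{thm:main} rests on two tail bounds and one deterministic
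invariant. The invariant uses only the three Jacobian estimates
in~\eqref{eq:J}, so the order and form of the constraints enter only through
constants. The conclusion concerns the training loss. We do not revisit the
experiments of \citet{Lyu2026} or that paper's discussion of depth and
nonlinear constraints.

\appendix

\section{Proof of the convergence theorem}\label{app:gd}

\subsection{Initialization}\label{app:init}
This step is the same as in \citet{Lyu2026}. It uses two standard
inequalities.
\begin{itemize}[leftmargin=*]
\item \emph{Matrix Chernoff} (\citealp[Corollary~5.2]{Tropp2012}; proved in
Appendix~\ref{app:chernoff}). If $X_1,\ldots,X_n$ are independent symmetric
$N\times N$ matrices with $0\preceq X_m\preceq I$ and $\E X_m\succeq pI$,
$p>0$, then
\begin{equation}\label{eq:chernoff}
 \Pr\Bigl\{\lambda_{\min}\Bigl(\sum_mX_m\Bigr)\le\tfrac34np\Bigr\}
 \le Ne^{-\cCh np}.
\end{equation}
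\item \emph{Bounded differences} \citep{McDiarmid1989}. If a function $f$ of
$n$ independent variables changes by at most $c>0$ when one variable is
changed, then $\Pr\{f>\E f+t\}\le e^{-2t^2/(nc^2)}$ for $t>0$.
\end{itemize}
Note that $0<\lambda_0\le R_K\le\Lambda$; in particular
$\eta\lambda_0\le\frac12$. Apply the first inequality to
$X_m=\Psi(\theta_{m,(0)})\Psi(\theta_{m,(0)})^\top/R_K$, whose sum is
$d_1K_{(0)}/R_K$, with $p=\lambda_0/R_K$. By the first width term, the failure
probability is at most $\delta/2$.

Apply the second to $f=\|v_P(\theta_{(0)})\|$, with $c=2A_{0,*}/\sqrt{d_1}$
and $t=A_{0,*}\sqrt{2\log(2/\delta)}$. The failure probability is again at
most $\delta/2$. (If $A_{0,*}=0$, then $f=0$ almost surely.) Centering gives
$\E h=0$, so $\E f^2=H_0^2$ and $\E f\le H_0$. Thus, with probability at least
$1-\delta$,
\begin{equation}\label{eq:event}
 \theta_{m,(0)}\in\supp\mu\ \text{ for all }m,\qquad
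 K_{(0)}\succeq\tfrac34\lambda_0I_N,\qquad \|r_{(0)}\|\le\bar r_\delta.
\end{equation}
From now on we fix such an initialization.

\subsection{Training}\label{app:train}
Write $|\theta|=\max_m\|\theta_m\|$, and let $\mathcal T$ be the convex set
$\{\theta:|\theta-\theta_{(0)}|\le R\}$. Since
$J(\theta)=d_1^{-1/2}[\Psi(\theta_1)\ \cdots\ \Psi(\theta_{d_1})]$, bounding
operator norms by Frobenius norms in $(\mathsf G_R)$ gives, for
$\theta,\theta'\in\mathcal T$ and $v\in\R^N$,
\begin{equation}\label{eq:J}
\begin{gathered}
 \|J(\theta)\|\le B_*,\qquad
 |J(\theta)^\top v|\le\frac{B_*}{\sqrt{d_1}}\|v\|,\\
 \|J(\theta)-J(\theta')\|\le\frac{L_*}{\sqrt{d_1}}\|\theta-\theta'\|
 \le L_*|\theta-\theta'|.
\end{gathered}
\end{equation}
Put
\[
 s(\theta)=\min_{\|v\|=1}\|J(\theta)^\top v\|=\sqrt{\lambda_{\min}(K(\theta))},
 \qquad \alpha=\sqrt{\lambda_0/2},\qquad
 \rho_k=\frac{4B_*\|r_{(k)}\|}{\lambda_0\sqrt{d_1}}.
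\]
Because $320+128\sqrt6=64/(\sqrt3-\sqrt2)^2$, the second width term gives
$L_*\rho_0\le\sqrt{3\lambda_0/4}-\alpha$. Together with the third term
and~\eqref{eq:event}, this yields
\begin{equation}\label{eq:start}
 \rho_0\le R,\qquad s(\theta_{(0)})\ge\alpha+L_*\rho_0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that
\begin{equation}\label{eq:inv}
 |\theta_{(k)}-\theta_{(0)}|+\rho_k\le\rho_0.
\end{equation}
This is trivial for $k=0$. Assume it for $k$, write $\theta,J,r$ for
$\theta_{(k)},J_{(k)},r_{(k)}$, and set $g=J^\top r$, $\Delta=2\eta g$, and
$\varepsilon=L_*\rho_k$. Then $\theta\in\mathcal T$, and
\eqref{eq:J}--\eqref{eq:inv} give
\begin{equation}\label{eq:margin}
 s(\theta)\ge s(\theta_{(0)})-L_*|\theta-\theta_{(0)}|\ge\alpha+\varepsilon,
 \qquad
 |\Delta|\le\frac{2\eta B_*\|r\|}{\sqrt{d_1}}
 =\frac{\eta\lambda_0}2\rho_k\le\rho_k.
\end{equation}
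Hence the segment from $\theta$ to $\theta_{(k+1)}=\theta+\Delta$ lies in
$\mathcal T$. The average $\bar J=\int_0^1J(\theta+t\Delta)\,dt$ satisfies
$r_{(k+1)}=r-2\eta\bar Jg$, $\|\bar J\|^2\le\Lambda$, and
$\|\bar J-J\|\le\varepsilon/2$. Expand the square, then use $2\eta\Lambda\le1$
and $\|g\|\ge(\alpha+\varepsilon)\|r\|$:
\begin{equation}\label{eq:descent}
\begin{aligned}
 \|r\|^2-\|r_{(k+1)}\|^2
 &=4\eta\langle\bar J^\top r,g\rangle-4\eta^2\|\bar Jg\|^2\\
 &\ge4\eta\|g\|^2-2\eta\varepsilon\|r\|\|g\|-2\eta\|g\|^2\\
 &=2\eta\|g\|\bigl(\|g\|-\varepsilon\|r\|\bigr)
 \ \ge\ 2\eta\alpha\|g\|\|r\|\ \ge\ \eta\lambda_0\|r\|^2.
\end{aligned}
\end{equation}
Consequently
\[
 \rho_{k+1}\le\sqrt{1-\eta\lambda_0}\,\rho_k
 \le\rho_k-\frac{\eta\lambda_0}2\rho_k\le\rho_k-|\Delta|,
\]
and the triangle inequality gives~\eqref{eq:inv} for $k+1$. The three claims
in~\eqref{eq:conclusion} follow from \eqref{eq:inv}, \eqref{eq:margin},
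and~\eqref{eq:descent}, respectively.
\end{proof}

\section{Proof of the smaller width}
\begin{proof}[Proof of Proposition~\ref{prop:width}]
Appendix~\ref{app:init} and~\eqref{eq:J} do not use the second width term.
Repeat the induction with the norm, radii, and constant
\[
 \|\theta\|_*=\max\Bigl\{\|\theta\|,\frac{\alpha\sqrt{d_1}}{B_*}|\theta|\Bigr\},
 \qquad \rho'_k=\frac{2\|r_{(k)}\|}\alpha,\qquad L'=\frac{L_*}{\sqrt{d_1}}.
\]
By the third width term, the ball $\|\theta-\theta_{(0)}\|_*\le\rho'_0$ lies
in $\mathcal T$. By~\eqref{eq:J}, $J$ is $L'$-Lipschitz there for
$\|\cdot\|_*$. Since $160+64\sqrt6=32/(\sqrt3-\sqrt2)^2$, the new second term
gives $s(\theta_{(0)})\ge\alpha+L'\rho'_0$.

Assume $\|\theta_{(k)}-\theta_{(0)}\|_*+\rho'_k\le\rho'_0$, and put
$\varepsilon=L'\rho'_k$. As before, $s(\theta_{(k)})\ge\alpha+\varepsilon$.
Hence $(\alpha\sqrt{d_1}/B_*)|g|\le\alpha\|r\|\le\|g\|$, and, as
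$\alpha\le B_*$,
\[
 \|\Delta\|_*=2\eta\|g\|\le\eta B_*\alpha\,\rho'_k\le\rho'_k.
\]
The segment therefore stays in the ball, $\|\bar J-J\|\le\varepsilon/2$,
and~\eqref{eq:descent} holds. Its next-to-last bound gives
\[
 \alpha\|\Delta\|_*\|r\|\le\|r\|^2-\|r_{(k+1)}\|^2
 \le2\|r\|\bigl(\|r\|-\|r_{(k+1)}\|\bigr).
\]
Thus $\|\Delta\|_*\le\rho'_k-\rho'_{k+1}$; if $r=0$, both sides are zero. This
closes the induction, and~\eqref{eq:conclusion} follows as before.
\end{proof}

\section{Proof of the nullspace formula}\label{app:null}
\begin{proof}[Proof of Proposition~\ref{prop:null}]
Each $\Phi_{iq}$ is real analytic. In class ($\mathsf P$) it is a finite
combination of functions $w^\beta\sigma^{(|\beta|)}(w^\top x+\gamma b)$. In
class ($\mathsf W$) it is a bounded functional of an analytic map. In class
($\mathsf N$), extend $\sigma$ holomorphically to a neighborhood of $\R$. As
$D$ is compact, each real $\xi$ has a complex neighborhood on which the
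integrand is holomorphic and bounded, uniformly in $x\in D$, so the integral
is holomorphic there. Thus $h$ is analytic, and both kernels exist because
$\mu$ has compact support.

If $c\in\mathcal N$, then $c^\top h\equiv0$ and so $c^\top\Psi\equiv0$. Hence
$\mathcal N\subseteq\ker K^\infty\subseteq\ker K^\infty_{\mathrm{out}}$.

Conversely, let $c\in\ker K^\infty_{\mathrm{out}}$, so that
$\E\|\Phi^\top c\|^2=0$. By continuity $\Phi^\top c$ vanishes on
$\supp\mu_h$, which contains an open set, and by analyticity it vanishes
everywhere. That is, $\ell_c(\varphi_{\xi,q})=0$ for all $\xi$ and $q$. In
class ($\mathsf W$), density gives $\ell_c=0$.

In the other two classes, derivatives in $w$ commute with $\ell_c$. Applying
$\partial_w^\beta$ at $w=0$ gives
\[
 \sigma^{(|\beta|)}(\gamma b)\,\ell_c(e_qx^\beta)=0\qquad(b\in\R).
\]
Since $\gamma>0$ and no derivative of $\sigma$ vanishes identically, $\ell_c$
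annihilates all polynomials. In class ($\mathsf N$), polynomials are dense in
$C(D)$, so every measure $\sum_ic_i\nu_{iq}$ is zero.

In class ($\mathsf P$), suppose that $\ell_c$ has a nonzero coefficient at a
site $x$ in component $q$. Among these, take a coefficient $\kappa\ne0$ of
$\partial^\beta f_q(x)$ with $|\beta|$ maximal. Choose an integer $M$ larger
than every order in $\ell_c$, and put
\[
 p(y)=(y-x)^\beta\prod_{x'\ne x}\|y-x'\|^{2M},
\]
where $x'$ runs over the other sites. All derivatives of $p$ that occur at
those sites vanish. At $x$, the only nonzero derivative of order at most
$|\beta|$ is $\partial^\beta p$. Therefore
$\ell_c(e_qp)=\kappa\,\beta!\prod_{x'\ne x}\|x-x'\|^{2M}\ne0$, a
contradiction.
\end{proof}

\section{The matrix Chernoff bound by calculus}\label{app:chernoff}
We follow the trace method of \citet{Ahlswede2002}. In place of the
Golden--Thompson inequality we use a known bound on the second derivative of
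the trace exponential \citep{Nesterov2007}, which we rederive.
\citet{Mackey2014} use a related trace inequality for matrix concentration.

\begin{proof}[Proof of~\eqref{eq:chernoff}]
Let $S$ be symmetric, $0\preceq X\preceq I$, $M=S+tX$, and $f(t)=\tr e^{-M}$,
so that $f'(t)=-\tr(Xe^{-M})$. Work in an orthonormal eigenbasis of $M$, with
eigenvalues $m_i$. Duhamel's formula and convexity of the exponential give
\[
 f''(t)=\sum_{i,j}X_{ij}^2\int_0^1e^{-um_i-(1-u)m_j}\,du
 \le\sum_{i,j}X_{ij}^2\frac{e^{-m_i}+e^{-m_j}}2
 =\tr(X^2e^{-M})\le-f'(t),
\]
the last step because $X^2\preceq X$. Hence $f'(t)\le e^{-t}f'(0)$ for
$t\ge0$. Integrating up to $\tau=\log\frac43$ gives
\[
 \tr e^{-S-\tau X}\le\tr e^{-S}-\tfrac14\tr(Xe^{-S}).
\]
Take $S=\tau(X_1+\cdots+X_{m-1})$ and $X=X_m$. By independence and
$\E X_m\succeq pI$, the right side has expectation at most
$(1-p/4)\,\E\tr e^{-S}$. Therefore
$\E\tr\exp(-\tau\sum_mX_m)\le Ne^{-np/4}$. On the event
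in~\eqref{eq:chernoff} this trace is at least $e^{-3\tau np/4}$. Markov's
inequality finishes the proof, since $\frac14-\frac34\tau=\cCh$.
\end{proof}

\end{document}
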